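\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Counting switchings in optimal control with time-delays:\\
a Feldbaum theorem for pure delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the switchings needed for optimal control of the system
$\dot x(t)=Ax(t-\tau_1)+bu(t)$ in $\R^N$, with scalar input $|u|\le1$,
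a controllable pair $(A,b)$ and a prescribed end point. The running cost is
linear, with constant coefficients, in $u(t)$, $x(t)$ and $\dot x(t-\tau_2)$,
where $0<\tau_2<\tau_1$. The worst-case number of switchings is bounded
independently of the horizon if and only if the spectrum of $\tau_1A$ lies in
$[-1/e,\infty)$, in $[-1/e,0]$ or in $\{0\}$, according as the cost may contain
none, one or both of the last two terms. In the first two cases the bounds are
$N$ and $2N$, and they are attained when $A$ is invertible. For these two cases
we also find the exact rate of growth with the horizon, for arbitrary spectrum.
The upper bounds carry over to the problems of the exterior penalty method.
\end{abstract}


\section{Introduction}

Feldbaum's theorem on $n$ intervals \cite{Fel,PBGM} states that a time-optimal
control of a controllable system $\dot x=Ax+bu$ in $\R^N$, $|u|\le1$, switches
at most $N-1$ times if $A$ has real spectrum. It reduces an optimal control
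problem to a search for a few switching times, however long the horizon.
For nonreal spectrum, H\'ajek \cite{Haj} gave an upper bound that is linear in
the horizon, and Dalin, Ovseevich and Margaliot \cite{DOM} studied linear lower
bounds for purely imaginary spectrum; see also \cite{QWY}. For linear systems
with delays, necessary and sufficient optimality conditions are available
\cite{CL,LST}, but we know of no earlier spectral criterion of Feldbaum's type.

Benharrat and Torres \cite{BT} applied the penalty method to a problem with
dynamics $\dot x(t)=Ax(t-\tau_1)+Bu(t)$, a fixed end point, and a Lagrangian
$l(t,x(t),\dot x(t-\tau_2),u(t))$ in which the derivative has its own delay
$\tau_2<\tau_1$. Here we ask how many times the optimal controls of that
problem must switch, when the input is scalar and bounded and $l$ is linear with
constant coefficients. One may doubt that a uniform bound exists. Each nonzero
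eigenvalue $\lambda$ of $A$ produces infinitely many nonreal characteristic
roots. The usual proof by Rolle's theorem therefore breaks down: the kernel of
$f\mapsto\dot f-\lambda f(\cdot-\tau_1)$ contains oscillating functions.

The answer depends on the arguments of $l$. Let $k-1$ of the two arguments
$x(t)$ and $\dot x(t-\tau_2)$ be allowed in the cost. For a controllable system,
we prove that a uniform bound exists exactly when $se^s=\tau_1\lambda$ has at
least $k$ real roots, counted with multiplicity, for every nonzero eigenvalue
$\lambda$. For $k=1,2$ the bound is then $kN$. Thus each state argument of the
Lagrangian uses up one real branch of the Lambert function. There is no such
distinction without delays, where real spectrum suffices for all these costs.
For $k=1,2$ and arbitrary spectrum, we also show that the $k$ rightmost roots
determine the asymptotic number of switchings per unit time.

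Several ingredients have precedents. The delayed exponential is used in
\cite{KS}, and $-1/e$ is the classical nonoscillation threshold for one scalar
delay equation \cite{GL}. For nonnegative eigenvalues, the bound $N-1$ in
Theorem~\ref{thm:sign} can be deduced from the total positivity of convolution
powers \cite{KP}. The main difficulty is with several negative eigenvalues and
with the second delay. We remove the eigenvalues one at a time by a Darboux
transformation, an idea that goes back to Crum \cite{Crum} for Sturm--Liouville
equations. Our transformation is related to the shifted LR steps of \cite{FYIIN},
and item~4 of Lemma~\ref{lem:darboux} is an elementary form of the positivity of
exterior squares for negative feedback \cite{MN}. The point is to find a class of
recurrences that is closed under the transformation and also encodes the second
delay. We use no theorem of \cite{BT}, whose boundedness assumption on $l$
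excludes linear Lagrangians.

Section~\ref{sec:sign} counts the sign changes of switching functions: see
Theorem~\ref{thm:sign} for uniform bounds and Theorem~\ref{thm:growth} for
growth. Section~\ref{sec:oc} formulates the control problem, proves the main
result (Theorem~\ref{thm:main}), and treats minimum time and the penalty method.
Section~\ref{sec:conc} has concluding remarks.


\section{Sign changes with time delays}
\label{sec:sign}

In this section the two delays are $1$ and $\sigma\in(0,1)$. Let $A$ be a real
$N\times N$ matrix and $b\in\R^N$. The delayed exponential
$$
E_A(t)=\sum_{0\le j\le t}A^j\,\frac{(t-j)^j}{j!}
$$
vanishes for $t<0$ and satisfies
\begin{equation}
\label{eq:E}
E_A(t+1)=I+A\int_0^tE_A(v)\,dv,\qquad t\ge-1.
\end{equation}
We write $E_\lambda$ when $A$ is a complex number $\lambda$. For $p\in\R^N$ put
$y_p(t)=\langle p,E_A(t)b\rangle$, and let $Y=\{y_p:p\in\R^N\}$. The switching
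functions of Section~\ref{sec:oc} have the form
\begin{equation}
\label{eq:f}
f(t)=\kappa+y_p(t)+\int_0^ty_r(v)\,dv+y_q(t-\sigma),\qquad t>0,
\end{equation}
with $\kappa\in\R$ and $p,q,r\in\R^N$. We consider four spaces of such functions:
\begin{itemize}
\item $V_1$, where $r=q=0$, said to be of level $k=1$;
\item $V_{2a}$, where $q=0$, and $V_{2b}$, where $r=0$, both of level $k=2$;
\item $V_3$, with no restriction, of level $k=3$.
\end{itemize}
To the three levels we attach the sets
$$
\Sigma_1=[-1/e,\infty),\qquad\Sigma_2=[-1/e,0],\qquad\Sigma_3=\{0\}.
$$

\begin{definition}[Sign changes]
For a real function or sequence $f$, let $S(f)$ be the supremum of the integers
$K\ge0$ for which there are $t_0<\dots<t_K$ with $f(t_{j-1})f(t_j)<0$,
$1\le j\le K$. We write $S_T(f)$ when the points are restricted to $(0,T)$, and
$S_T(V)=\sup_{f\in V}S_T(f)$.
\end{definition}

On $(0,T)$ the functions \eqref{eq:f} are right-continuous piecewise polynomials
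with fixed knots and bounded degree, so $S_T(V_3)<\infty$.
We first study a discrete model.

\begin{definition}[Delay scheme]
Let $k\in\{1,2\}$ and let $M\ge0$ be an integer. A \emph{scheme of order $k$}
consists of numbers $a_0,\dots,a_{M-1}\ge0$ and integers $g(0),\dots,g(M)$ with
$$
g(0)=1-k,\qquad g(n+1)-g(n)\in\{0,1\}.
$$
For $\mu\in\R$, a \emph{$\mu$-solution} is a real sequence $(y_n)_{1-k\le n\le M}$
such that
$$
y_{n+1}=y_n+\mu a_ny_{g(n)},\qquad0\le n<M.
$$
It is \emph{positive} if all its terms are strictly positive.
\end{definition}

Since $1-k\le g(n)\le n+1-k$, a $\mu$-solution is determined by its $k$ terms
with $n\le0$, and these are arbitrary.

\begin{lemma}[Darboux step]
\label{lem:darboux}
Let $h$ be a positive $\lambda$-solution of a scheme of order $k$. For a
$\mu$-solution $y$, put $w_n=y_n/h_n$ and
$$
\tilde y_n=h_n\left(\mu w_{g(n)}-\lambda w_n\right)\quad(0\le n\le M),
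\qquad\tilde y_{-1}=w_0-w_{-1}\quad\text{if }k=2.
$$
Then $\tilde h=0$, and the following statements hold.
\begin{enumerate}
\item There is a new scheme of order $k$, independent of $\mu$ and $y$, of which
$\tilde y$ is a $\mu$-solution.
\item If $y^j$ is a $\mu_j$-solution for each $j$ in a finite set, then
$S(\sum_jy^j)\le S(\sum_j\tilde y^j)+1$.
\item The new scheme has a positive $\mu$-solution for every $\mu>\lambda$.
\item Suppose that $k=2$, $\lambda<0$ and all $a_n>0$. Then the transforms of
the $\lambda$-solutions are the multiples of a single positive sequence.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d_n=a_nh_{g(n)}/(h_nh_{n+1})\ge0$ for $0\le n<M$, and $d_{-1}=1$.
The recurrences for $y$ and $h$ give
$y_{n+1}h_n-y_nh_{n+1}=a_nh_{g(n)}\tilde y_n$ for $n\ge0$. Hence
\begin{equation}
\label{eq:rolle}
w_{n+1}-w_n=d_n\tilde y_n,\qquad1-k\le n<M.
\end{equation}

1) For $0\le n<M$, both $\mu(h_{n+1}-h_n)w_{g(n)}$ and $\lambda(y_{n+1}-y_n)$
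equal $\lambda\mu a_ny_{g(n)}$. Therefore
$\tilde y_n=\mu h_{n+1}w_{g(n)}-\lambda y_{n+1}$, and \eqref{eq:rolle} yields
$$
\tilde y_{n+1}-\tilde y_n=\mu h_{n+1}\left(w_{g(n+1)}-w_{g(n)}\right)
=\mu\tilde a_n\tilde y_{g(n)},
$$
where $\tilde a_n=h_{n+1}\bigl(g(n+1)-g(n)\bigr)d_{g(n)}\ge0$.
The new scheme is $(\tilde a,g)$.

2) Let $f=\sum_jy^j$ have $K\ge1$ sign changes. The sequence $f/h$ has the same
signs, so its differences have at least $K-1$ sign changes. By \eqref{eq:rolle},
these differences are $d_n\sum_j\tilde y^j_n$.

3) If $\mu\ge0$, positive initial terms give a positive solution of any scheme.
If $\lambda<0$, we can write
\begin{equation}
\label{eq:pos}
\tilde y_n=h_n\left((\mu-\lambda)w_{g(n)}+|\lambda|\,(w_n-w_{g(n)})\right),
\qquad0\le n\le M.
\end{equation}
For $\lambda<\mu<0$, choose $y$ with $w_0=2$, and with $w_{-1}=1$ if $k=2$.
If $w$ is positive and nondecreasing up to the index $n\ge0$, then
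$\tilde y_n>0$ by \eqref{eq:pos}, and $w_{n+1}\ge w_n$ by \eqref{eq:rolle}.
By induction, $\tilde y$ is positive.

4) The $\lambda$-solutions are spanned by $h$ and by the solution $y$ with
$w_{-1}=0$, $w_0=1$. Here $g(n)<n$ and $d_n>0$. Equations \eqref{eq:rolle} and
\eqref{eq:pos}, with $\mu=\lambda$, show inductively that $w$ is strictly
increasing and that $\tilde y$ is positive.
\end{proof}

\begin{proposition}
\label{prop:discrete}
Let $\lambda_1<\dots<\lambda_N$, and let a scheme of order $k$ have a positive
$\lambda_1$-solution. If $k=2$, assume also that $\lambda_N<0$. Then
$S(y^1+\dots+y^N)\le kN-1$ whenever $y^j$ is a $\lambda_j$-solution for each $j$.
\end{proposition}

\begin{proof}
We use induction on $N$, for all schemes at once. Let $h$ be the positive
$\lambda_1$-solution.

Let $k=1$. Then $y^1$ is a multiple of $h$, which settles the case $N=1$.
For $N>1$, the Darboux step with $h$ annihilates $y^1$ and loses at most one sign
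change. The new scheme has a positive $\lambda_2$-solution, so the induction
hypothesis applies.

Let $k=2$. Replace every $a_n$ by $a_n+\varepsilon$, keeping the initial terms
of $h$ and of all $y^j$. For small $\varepsilon>0$, the solution $h$ stays positive
and the number of sign changes of the sum does not decrease. We may thus assume
that all $a_n>0$. After the Darboux step with $h$, the sequence $\tilde y^1$ is a
multiple of a positive $\lambda_1$-solution $h'$ of the new scheme, by item~4 of
Lemma~\ref{lem:darboux}. This settles the case $N=1$. For $N>1$, a second step,
with $h'$, annihilates $\tilde y^1$. The resulting scheme has a positive
$\lambda_2$-solution by item~3, and at most two sign changes have been lost.
The induction hypothesis gives the bound $2(N-1)-1+2=2N-1$.
\end{proof}

\begin{theorem}[Uniform bounds on sign changes]
\label{thm:sign}
If $\spec A\subset\Sigma_1$, then $S_T(Y)\le N-1$ and $S_T(V_1)\le N$ for all
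$T>0$. If $\spec A\subset\Sigma_2$, then also $S_T(V_{2a})\le2N$ and
$S_T(V_{2b})\le2N$ for all $T>0$.
\end{theorem}

\begin{proof}
We recall why $E_\lambda>0$ on $[0,\infty)$ when $\lambda\ge-1/e$. This is clear
for $\lambda\ge0$. Otherwise $se^s=\lambda$ has a root $s<0$, and
$w(t)=e^{-st}E_\lambda(t)$ satisfies $w(t)=1+|s|\int_{t-1}^tw$ for $t\ge0$.
So $w$ cannot have a first zero in $[0,\infty)$.

We shall prove that
\begin{equation}
\label{eq:b1}
S_T(y_p)\le N-1\quad\text{if }\spec A\subset\Sigma_1,
\end{equation}
and that, if $\spec A\subset\Sigma_2$ and $0<\beta\le1$,
\begin{equation}
\label{eq:b2}
S_T\bigl(y_p+y_q(\cdot-\beta)\bigr)\le2N-1,\qquad
S_T\bigl(\kappa+y_p+y_q(\cdot-\beta)\bigr)\le2N.
\end{equation}
This suffices. The bound for $V_{2b}$ is the case $\beta=\sigma$. A function in
$V_{2a}$ is absolutely continuous on $(0,T)$, with derivative
$y_r+y_{A^*p}(\cdot-1)$, and it has at most one sign change more than this
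derivative. So the first inequality in \eqref{eq:b2}, with $\beta=1$, gives the
bound for $V_{2a}$. In the same way \eqref{eq:b1} gives the bound for $V_1$.

Let $f$ be one of the functions in \eqref{eq:b1}--\eqref{eq:b2}, and fix points
$0<t_0<\dots<t_K<T$ at which it alternates in sign. Put $A$ in real triangular
form and perturb its diagonal slightly. We may then assume that the eigenvalues
$\lambda_1<\dots<\lambda_N$ are distinct, that they are negative in the case
\eqref{eq:b2}, and that $E_{\lambda_1}>0$ on $[0,t_K]$, while the signs of the
$f(t_j)$ are unchanged. Now $f$, apart from the constant $\kappa$, is a sum of
functions
$$
z(t)=cE_\mu(t)+dE_\mu(t-\beta),\qquad\mu\in\{\lambda_1,\dots,\lambda_N\},
$$
with $d=0$ in the case \eqref{eq:b1}. Such a function equals $c$ on $[0,\beta)$
and $c+d$ on $[\beta,1]$. It is locally Lipschitz on $[\beta,\infty)$ and
satisfies $\dot z(t)=\mu z(t-1)$ for almost all $t>1$.

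Consider \eqref{eq:b2}. For a large integer $m$, define a scheme of order $2$ by
$$
M=\lfloor m(t_K-1)_+\rfloor,\qquad a_n=\frac1m,\qquad
g(n)=\begin{cases}-1&\text{if }n/m<\beta,\\
\max\{0,n-m\}&\text{if }n/m\ge\beta.\end{cases}
$$
The increments of $g$ lie in $\{0,1\}$ because $\beta\le1$. Put $z_{-1}=c$ and
$z_n=z(1+n/m)$ for $n\ge0$. Then $z_{g(n)}=z(n/m)$, and
$$
z_{n+1}-z_n-\mu a_nz_{g(n)}
=\mu\int_{n/m}^{(n+1)/m}\bigl(z(t)-z(n/m)\bigr)\,dt.
$$
The right-hand side is $O(m^{-2})$, except for at most one $n$, where it is
$O(m^{-1})$. By the discrete Gronwall inequality, the $\mu$-solution with initial
terms $c$ and $c+d$ differs from $(z_n)$ by $O(1/m)$, uniformly in $n$.
Assign to a time $t$ the index $-1$ if $t<\beta$, and the index
$\lfloor m(t-1)_+\rfloor$ otherwise. This assignment is nondecreasing. Hence, for
large $m$, the discrete counterpart of $f$ has at least $K$ sign changes.
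Moreover, the $\lambda_1$-solution with initial terms $1,1$ is positive.
When $\kappa=0$, Proposition~\ref{prop:discrete} gives $K\le2N-1$.

When $\kappa\ne0$, first make the Darboux step with the $0$-solution $h\equiv1$.
It annihilates the constant. For small $\varepsilon>0$, the $\lambda_1$-solution
with $y_{-1}=1+\varepsilon$ and $y_0=1$ is positive. Its transform has
$\tilde y_{-1}=-\varepsilon$ and $\tilde y_n=\lambda_1y_{g(n)}<0$.
Thus $-\tilde y$ is a positive $\lambda_1$-solution of the new scheme, and
Proposition~\ref{prop:discrete} gives $K\le2N$.

For \eqref{eq:b1}, drop the index $-1$ and use the scheme of order $1$ with
$g(n)=\max\{0,n-m\}$. The same approximation gives $K\le N-1$.
\end{proof}

We turn to general spectrum. For a complex $\lambda\ne0$, the function
$\Delta_\lambda(s)=s-\lambda e^{-s}$ has infinitely many zeros, finitely many of
them in each right half-plane. We list them with multiplicity as
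$s_1(\lambda),s_2(\lambda),\dots$, in order of nonincreasing real part.
The next lemma collects standard facts \cite{CGHJK}.

\begin{lemma}
\label{lem:roots}
Let $\lambda\ne0$.
\begin{enumerate}
\item Nonreal zeros of $\Delta_\lambda$ are simple. Two distinct zeros with the
same real part are conjugate, and then $\lambda$ is real.
\item For $k=1,2,3$, there are at least $k$ real zeros, counted with
multiplicity, if and only if $\lambda\in\Sigma_k$.
\item $|\im s_1(\lambda)|<\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a zero $s=\xi+\mathrm i\zeta$ we have $\Delta_\lambda'(s)=1+s$ and
$(\xi^2+\zeta^2)e^{2\xi}=|\lambda|^2$. This proves item~1. Item~2 is read from
the graph of $se^s$ on $\R$. The principal branch of the Lambert function gives a
zero $\xi_0+\mathrm i\zeta_0$ with $|\zeta_0|<\pi$. For $|\zeta|\ge\pi$, the
function $(\xi^2+\zeta^2)e^{2\xi}$ increases with $\xi$, so it exceeds
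$|\lambda|^2$ for all $\xi\ge\xi_0$. This proves item~3.
\end{proof}

We use the residue expansion of the fundamental solution and of its
$\lambda$-derivatives, obtained by shifting the contour in the Laplace inversion
formula \cite[Chapter~4]{BC}. If $\Delta_\lambda$ has no zero on the line
$\re s=\gamma$, then, for $j\ge0$ and $t\to\infty$,
\begin{equation}
\label{eq:res}
\partial_\lambda^jE_\lambda(t)
=\sum_{\re s>\gamma}\Res\frac{j!\,e^{(t-j)s}}{\Delta_\lambda(s)^{j+1}}
+\varrho_j(t),\qquad\varrho_j(t)=O(e^{\gamma t}).
\end{equation}
The remainders satisfy
$\dot\varrho_j(t)=\lambda\varrho_j(t-1)+j\varrho_{j-1}(t-1)$, because the other
two terms of \eqref{eq:res} do. Consequently, each derivative of $\varrho_j$
exists for large $t$ and is also $O(e^{\gamma t})$.

We also need a count of the zeros of exponential polynomials. Estimates of this
kind are classical \cite{Voo}, and we include a proof of the form we use.

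\begin{lemma}
\label{lem:zeros}
Let $X\ne\{0\}$ be a finite-dimensional, translation invariant space of complex
exponential polynomials whose exponents satisfy $|\im s|\le\omega$. Let $Z(R)$ be
the largest number of zeros in $[0,R]$, with multiplicity, of a nonzero element
of $X$. Then $Z(R)\le\omega R/\pi+o(R)$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Give $X$ the norm $\|G\|=\max_{|z|\le1}|G(z)|$. For $G\ne0$, put
$\ell(z)=\log\|G(\cdot+z)\|$. Translation by $z$ acts on $X$ as $e^{zD}$, where
$D$ is differentiation. So $\ell$ is Lipschitz and
$\ell(t+\mathrm iv)\le\ell(t)+\omega|v|+C\log(2+|v|)$ for real $t,v$, with
constants that depend only on $X$. Let $\zeta_1,\dots,\zeta_Z$ be the zeros of
$G$ in $[0,R]$, and put $\rho=\sqrt R>1$. For real $t$, apply Jensen's formula on
the disc of radius $\rho$ centred at a point $z$ with $|z-t|\le1$ and
$\log|G(z)|=\ell(t)$. We obtain
$$
\sum_{j=1}^Z\log^+\frac{\rho}{1+|t-\zeta_j|}
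\le\frac{2\omega\rho}{\pi}+C\log(2+\rho)
+\frac1{2\pi}\int_0^{2\pi}\bigl(\ell(t+\rho\cos\vartheta)-\ell(t)\bigr)d\vartheta.
$$
Integrate over $t\in[t',t'']=[-\rho,R+\rho]$. Each term on the left gives
$2(\rho-1-\log\rho)$. In the last term, pair $\vartheta$ with $\vartheta+\pi$.
For $0\le v\le\rho$,
$$
\int_{t'}^{t''}\bigl(\ell(t+v)+\ell(t-v)-2\ell(t)\bigr)dt
=\int_0^v\bigl(\ell(t''+\xi)-\ell(t''-\xi)-\ell(t'+\xi)+\ell(t'-\xi)\bigr)d\xi,
$$
which is $O(\rho^2)$. Hence
$2Z(\rho-1-\log\rho)\le(R+2\rho)\bigl(2\omega\rho/\pi+C\log(2+\rho)\bigr)+O(R)$,
and the claim follows.
\end{proof}

Define
\begin{equation}
\label{eq:omega}
\omega_k(A)=\max\bigl\{|\im s_j(\lambda)|:\ \lambda\in\spec A\setminus\{0\},\
1\le j\le k\bigr\},
\end{equation}
with $\omega_k(A)=0$ for nilpotent $A$.

\begin{theorem}[Growth of the number of sign changes]
\label{thm:growth}
Let $b,Ab,\dots,A^{N-1}b$ be linearly independent, and let $V$ be one of the four
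spaces, of level $k$.
\begin{enumerate}
\item If $\spec A\not\subset\Sigma_k$, then $\liminf_{T\to\infty}S_T(V)/T>0$.
\item If $k\le2$, then $\lim_{T\to\infty}S_T(V)/T=\omega_k(A)/\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
To $V_1$, $V_{2a}$, $V_{2b}$, $V_3$ attach, in this order, the set of $k$ shifts
$$
H=\{0\},\quad\{0,1\},\quad\{0,-\sigma\},\quad\{0,1,-\sigma\}.
$$

\emph{Lower bounds.} Let $\lambda\ne0$ be an eigenvalue. By the hypothesis on
$b$, a left eigenvector for $\lambda$ does not annihilate $b$. Hence
$E_\lambda\in Y+\mathrm iY$. Take coefficients $(c_\eta)_{\eta\in H}$, not all
zero, and real if $\lambda$ is real. Put
$$
F(t)=\sum_{\eta\in H}c_\eta E_\lambda(t+\eta),\qquad
\chi(s)=\sum_{\eta\in H}c_\eta e^{\eta s}.
$$
By \eqref{eq:E}, $\re F\in V$. One term of $\chi$ dominates as $\re s\to-\infty$,
so $\chi$ has no zeros in some left half-plane. Thus $\chi/\Delta_\lambda$ has
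poles. Let $s_*$ be one with the largest real part. If $s_*$ is not real, then
\eqref{eq:res} and item~1 of Lemma~\ref{lem:roots} give
$$
\re F(t)=e^{t\re s_*}\bigl(C\cos(t\im s_*+\varphi)+o(1)\bigr),\qquad C\ne0.
$$
In all cases, therefore, $\liminf S_T(V)/T\ge|\im s_*|/\pi$.

If $\lambda\notin\Sigma_k$, then $\Delta_\lambda$ has fewer than $k$ real zeros.
We can choose $\chi$ vanishing at all of them, with multiplicity. Then $s_*$ is
not real, and item~1 follows.

The choice $\chi=1$ gives $|\im s_*|=|\im s_1|$. Let $k=2$ and $H=\{0,\eta\}$.
If $\re s_2=\re s_1$, then $|\im s_2|=|\im s_1|$. Otherwise take
$\chi(s)=1-e^{\eta(s-s_1)}$, noting that $s_1$ is then real if $\lambda$ is real.
This gives $|\im s_*|=|\im s_2|$. The lower bound in item~2 is proved.

\emph{Upper bound.} Let $k\le2$. Split $\mathbb C^N$ into the generalized
eigenspaces of $A$, and use \eqref{eq:E} on those where $A$ is invertible.
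For $t>N$, every $f\in V$ takes the form
$$
f=G_0+\sum_{\lambda\in\spec A\setminus\{0\}}f_\lambda,\qquad
f_\lambda(t)=\sum_{j<N}\sum_{\eta\in H}
c^\lambda_{j\eta}\,\partial_\lambda^jE_\lambda(t+\eta),
$$
where $G_0$ lies in the space $X_0$ of polynomials of degree at most $N$.
Let $X_\lambda$ be spanned by the functions $t^le^{st}$ with $l<2N$,
$\Delta_\lambda(s)=0$ and $\re s\ge\re s_k(\lambda)$. Different eigenvalues give
different exponents, so the sum $X$ of $X_0$ and all $X_\lambda$ is direct.
By Lemma~\ref{lem:roots}, its exponents satisfy $|\im s|\le\omega_k(A)$.

Choose $\delta>0$ so small that, with $\gamma_\lambda=\re s_k(\lambda)-2\delta$,
no zero of $\Delta_\lambda$ has real part in $[\gamma_\lambda,\re s_k(\lambda))$.
Expand $f_\lambda$ by \eqref{eq:res} with $\gamma=\gamma_\lambda$. Its main part
$G_\lambda\in X_\lambda$ is the sum of the residues of $e^{ts}\Psi(s)$ in
$\re s>\gamma_\lambda$, where
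$$
\Psi(s)=\sum_{j<N}\frac{j!\,e^{-js}\chi_j(s)}{\Delta_\lambda(s)^{j+1}},\qquad
\chi_j(s)=\sum_{\eta\in H}c^\lambda_{j\eta}e^{\eta s}.
$$

We claim that the linear map $c^\lambda\mapsto G_\lambda$ is injective.
Suppose that $G_\lambda=0$, so that $\Psi$ has no pole at $s_1,\dots,s_k$.
If $c^\lambda\ne0$, let $j$ be the largest index with $\chi_j\ne0$. Multiplying
$\Psi$ by $\Delta_\lambda^j$, we see that $\chi_j$ vanishes at $s_1,\dots,s_k$,
with multiplicity. For $k=1$ this is impossible, since $\chi_j$ is constant.
For $k=2$, the zeros of $\chi_j$ are simple, lie on one vertical line, and are at
least $2\pi$ apart. This contradicts items 1 and 3 of Lemma~\ref{lem:roots},
and the claim is proved.

Put $G=G_0+\sum_\lambda G_\lambda\in X$. With constants independent of $f$ and of
$t\ge0$, we now have
$$
|c^\lambda|\le C\|G_\lambda\|
\le C'e^{-(\gamma_\lambda+\delta)t}\|G_\lambda(\cdot+t)\|
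\le C''e^{-(\gamma_\lambda+\delta)t}\|G(\cdot+t)\|.
$$
Together with the remainder estimates, this gives, for fixed $R$ and $l$ and all
large $t$,
\begin{equation}
\label{eq:close}
\|(f-G)(\cdot+t)\|_{C^l[0,R]}\le C_{l,R}\,e^{-\delta t}\|G(\cdot+t)\|.
\end{equation}
If $G=0$, then $f=0$ on $(N,\infty)$. We assert that there is $t_R>N$ such that
every $f$ with $G\ne0$ has at most $Z(R)$ zeros in $[t,t+R]$ whenever $t\ge t_R$.
Otherwise, take functions $f_n$ with more zeros in $[t_n,t_n+R]$, where
$t_n\to\infty$. By \eqref{eq:close}, a subsequence of
$f_n(\cdot+t_n)/\|G^{(n)}(\cdot+t_n)\|$, where $G^{(n)}$ is the main part of
$f_n$, converges in $C^{Z(R)+1}[0,R]$ to a unit vector of $X$. By Rolle's theorem
the limit has more than $Z(R)$ zeros with multiplicity, a contradiction.

It follows that $S_T(V)\le S_{t_R}(V)+1+(T/R+1)Z(R)$. Divide by $T$, let
$T\to\infty$, and then let $R\to\infty$ using Lemma~\ref{lem:zeros}.
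\end{proof}


\section{Switchings of optimal controls with time delays}
\label{sec:oc}

We consider the following case of the problem in \cite[Section~3]{BT}:
\begin{equation}
\label{P1}
\min\ J(x,u)=\int_0^T\bigl(\kappa u(t)+\langle r,x(t)\rangle
+\langle q,\dot x(t-\tau_2)\rangle\bigr)\,dt
\end{equation}
subject to
\begin{equation}
\label{P2}
\dot x(t)=Ax(t-\tau_1)+bu(t)\quad\text{a.e. in }[0,T],
\end{equation}
\begin{equation}
\label{P3}
x=\theta\ \text{ on }[-\tau_1,0],\qquad x(T)=\alpha,\qquad|u|\le1.
\end{equation}
Here $T>0$, the control $u$ is measurable, $x$ is absolutely continuous on
$[-\tau_1,T]$, and $\theta$ is continuous and piecewise $C^1$. Our standing
hypotheses are:
\begin{itemize}
\item[$(H_1)$] $0<\tau_2<\tau_1$;
\item[$(H_2)$] the vectors $b,Ab,\dots,A^{N-1}b$ are linearly independent.
\end{itemize}
As in Section~\ref{sec:sign}, there are four classes of costs: $r=q=0$ (level
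$1$); $q=0$ (level $2$); $r=0$ (level $2$); and all costs (level $3$). We denote
by $V$ the corresponding space of functions \eqref{eq:f}. A control is
\emph{bang-bang with at most $K$ switchings} if $[0,T]$ splits into at most $K+1$
intervals, on each of which the control is a.e.\ equal to $1$ or a.e.\ equal to
$-1$. For fixed $K$ these controls form a compact subset of $L^2(0,T)$.

\begin{definition}[Switching number]
Fix $A,b,\tau_1,\tau_2$ and a class of costs. The \emph{switching number}
$\nu(T)$ is the least $K$ with the following property: for every cost in the
class, and all $\theta,\alpha$ for which \eqref{P2}--\eqref{P3} is feasible, some
optimal control is bang-bang with at most $K$ switchings.
\end{definition}

We say ``some'' because a nonzero function $y_p$ can vanish on an interval, so
optimal controls need not be unique. Our lower bounds come from problems whose
optimal control is unique.

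A change of the time unit replaces $(A,b,\tau_1,\tau_2,T)$ by
$(\tau_1A,\tau_1b,1,\tau_2/\tau_1,T/\tau_1)$ and preserves the classes. In the
lemmas and in all proofs we therefore take $\tau_1=1$ and $\tau_2=\sigma$.
Let $x^0$ be the solution of \eqref{P2} with $u=0$ and history $\theta$, and put
$v(t)=u(T-t)$. By variation of constants,
\begin{equation}
\label{eq:moments}
x(T)=x^0(T)+\int_0^TE_A(t)b\,v(t)\,dt,\qquad
J(x,u)=J(x^0,0)+\int_0^T\psi_0(t)v(t)\,dt,
\end{equation}
where $\psi_0(t)=\kappa+\int_0^ty_r+y_q(t-\sigma)$. For the last term we used
$\int_0^T\dot x(t-\sigma)\,dt=x(T-\sigma)-\theta(-\sigma)$.
Every feasible problem has a solution, by weak compactness.

The next lemma is the usual Gaussian smoothing argument from the theory of weak
Chebyshev systems.

\begin{lemma}
\label{lem:moment}
Let the components of $\psi:(0,T)\to\R^d$ be linearly independent,
right-continuous piecewise polynomials, all of whose linear combinations have at
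most $K$ sign changes. Then each boundary point of the compact convex set
$\mathcal Z=\{\int_0^T\psi v\,dt:|v|\le1\}$ is attained by a bang-bang function
with at most $K$ switchings.
\end{lemma}

\begin{proof}
Extend $\psi$ by zero, and let $\psi^\varepsilon$ be its convolution with the
Gaussian density of variance $\varepsilon$. Gaussian convolution is injective and
does not increase the number of sign changes \cite{Kar}. So, for $\xi\ne0$, the
function $\langle\xi,\psi^\varepsilon\rangle$ is real analytic, is not identically
zero, and has at most $K$ sign changes. The set $\mathcal Z^\varepsilon$ defined
by $\psi^\varepsilon$ on $(0,T)$ is within Hausdorff distance
$\delta_\varepsilon=\int_0^T|\psi^\varepsilon-\psi|\,dt\to0$ of $\mathcal Z$.

Let $\mathbf n$ be an outer unit normal at $z\in\partial\mathcal Z$. The point
$z+(\delta_\varepsilon+\varepsilon)\mathbf n$ lies outside
$\mathcal Z^\varepsilon$. Its projection $z^\varepsilon$ on
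$\mathcal Z^\varepsilon$ tends to $z$, and maximizes a nonzero linear form
$\langle\xi_\varepsilon,\cdot\rangle$ on $\mathcal Z^\varepsilon$. Hence
$z^\varepsilon=\int_0^T\psi^\varepsilon v^\varepsilon dt$ with
$v^\varepsilon=\sgn\langle\xi_\varepsilon,\psi^\varepsilon\rangle$.
Any $L^2$ limit point of $v^\varepsilon$ has the required properties.
\end{proof}

\begin{lemma}
\label{lem:nu}
Every point reachable at time $T$ is reached by a bang-bang control with at most
$S_T(Y)+1$ switchings. Moreover,
$$
S_T(V)\le\nu(T)\le\max\{S_T(V),\,S_T(Y)+1\}.
$$
\end{lemma}

\begin{proof}
Let $\psi_1,\dots,\psi_d$ be a basis of the restrictions of $Y$ to $(0,T)$.
By \eqref{eq:moments}, the integrals $\int_0^T\psi_jv$ determine $x(T)$. Extend
these functions by zero to $(0,T+1)$, and adjoin the indicator of $[T,T+1)$.
Linear combinations of the enlarged system have at most $S_T(Y)+1$ sign changes.
Any $v$ with $|v|\le1$, extended by the value $1$, maximizes the new moment and so
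gives a boundary point. Lemma~\ref{lem:moment} proves the first assertion.

If $\psi_0$ agrees on $(0,T)$ with an element of $Y$, then all feasible controls
are optimal, and the first assertion applies. Otherwise
$\psi_0,\psi_1,\dots,\psi_d$ are independent elements of $V$. An optimal $v$ gives
a boundary point of their moment set, since at an interior point the cost could be
lowered with $x(T)$ fixed. Lemma~\ref{lem:moment} then applies with $K=S_T(V)$.
This proves the upper bound.

For the lower bound, take $f\in V$ as in \eqref{eq:f} with $S_T(f)=S_T(V)$.
After a small change of $\kappa$, which destroys no sign change, $f$ has finitely
many zeros in $(0,T)$. Use its coefficients $\kappa,r,q$ in the cost, take
$\theta=0$, and let $\alpha$ be the point reached by $v=-\sgn f$. For feasible
controls, $J+\langle p,\alpha\rangle=\int_0^Tfv\,dt$. Thus $v=-\sgn f$ is the
only optimal control. As $f$ is right-continuous, it has $S_T(f)$ switchings.
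\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}[Theorem on $n$ intervals with time delays]
\label{thm:main}
Assume $(H_1)$ and $(H_2)$, and fix a class of costs of level $k\in\{1,2,3\}$.
\begin{enumerate}
\item The function $\nu$ is bounded on $(0,\infty)$ if and only if
$\spec(\tau_1A)\subset\Sigma_k$. If it is unbounded, then
$\liminf_{T\to\infty}\nu(T)/T>0$.
\item If $k\le2$ and $\spec(\tau_1A)\subset\Sigma_k$, then $\nu(T)\le kN$ for all
$T>0$. Equality holds when $A$ is invertible and $T>N\tau_1$.
\item If $k\le2$, then, whatever the spectrum of $A$, and with $\omega_k$ given by
\eqref{eq:omega},
$$
\lim_{T\to\infty}\frac{\nu(T)}T=\frac{\omega_k(\tau_1A)}{\pi\tau_1}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Y\subset V$, Lemma~\ref{lem:nu} gives $S_T(V)\le\nu(T)\le S_T(V)+1$.
So Theorem~\ref{thm:growth} yields item~3, and also the linear lower bound when
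$\spec A\not\subset\Sigma_k$. The inequality in item~2 follows from
Lemma~\ref{lem:nu} and Theorem~\ref{thm:sign}. If $\spec A=\{0\}$, the functions
\eqref{eq:f} are piecewise polynomials of degree at most $N$ on all of
$(0,\infty)$, with a fixed finite set of knots. Hence $S_T(V_3)$ is bounded.
This completes item~1.

It remains to prove the equality in item~2. Let $A$ be invertible and $T>N$.
The function \eqref{eq:f} equals
$$
\kappa+\sum_{j\ge0}\left(\langle p,A^jb\rangle\frac{(t-j)_+^j}{j!}
+\langle r,A^jb\rangle\frac{(t-j)_+^{j+1}}{(j+1)!}
+\langle q,A^jb\rangle\frac{(t-j-\sigma)_+^j}{j!}\right),
$$
where $t_+^0$ is the indicator of $[0,\infty)$. Distinct truncated powers with
knots in $[0,T)$ are linearly independent on $(0,T)$. So, if $f=0$ on $(0,T)$,
then $r$ and $q$ are orthogonal to $b,\dots,A^{N-1}b$, and $p$ is orthogonal to
$Ab,\dots,A^Nb$. Hence $p=q=r=0$, and then $\kappa=0$. Therefore $V$ has dimension
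$kN+1$ on $(0,T)$. It interpolates arbitrary values at some $kN+1$ points, and so
$\nu(T)\ge S_T(V)\ge kN$.
\end{proof}

\begin{remark}
The effect of the cost is already visible for $\dot x(t)=ax(t-1)+u(t)$ with $a>0$.
For the cost $\int\kappa u$, one switching suffices. A nonreal zero
$\xi+\mathrm i\zeta$ of $\Delta_a$ satisfies $\zeta=-ae^{-\xi}\sin\zeta$, so
$|\zeta|>\pi$, and thus $\omega_2(a)>\pi$. Once the term $q\dot x(t-\tau_2)$ is
allowed, the worst case needs asymptotically more than one switching per unit
time, however small $a$ is.
\end{remark}

\begin{remark}
The bound $2N$ can fail for every $\tau_2>\tau_1$, so the order of the delays in
\cite{BT} matters here. Let $\sigma>1$,
$A=\operatorname{diag}(-\varepsilon,-2\varepsilon)$ and $b=(1,1)$. Take divided
differences in $\lambda$ of $E_\lambda$ at $0,-\varepsilon,-2\varepsilon$, and of
$E_\lambda(\cdot-\sigma)$ at $-\varepsilon,-2\varepsilon$. They show that
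$$
-1+c(t-1)_+-\left(1+\tfrac c2\right)(t-\sigma)_+^0-2c(t-1-\sigma)_++c'(t-2)_+^2
$$
is a pointwise limit of elements of $V_{2b}$ as $\varepsilon\to0$. Let
$c=2/(\sigma-1)$ and let $c'>0$ be small. The function alternates in sign at $1$,
just before $\sigma$, at $\sigma$, $\sigma+1$, $\sigma+2$, and at a large time.
The lower bound in Lemma~\ref{lem:nu} does not use $\sigma<1$. Hence
$\nu(T)\ge5>2N$ for some $T$ and all small $\varepsilon$.
\end{remark}

For the minimum time problem we recover Feldbaum's own bound.

\begin{corollary}[Minimum time]
Assume $(H_2)$ and $\spec(\tau_1A)\subset[-1/e,\infty)$. If $\alpha\ne\theta(0)$
can be reached by \eqref{P2} from the history $\theta$ with $|u|\le1$, then it is
reached in minimum time by a bang-bang control with at most $N-1$ switchings.
\end{corollary}

\begin{proof}
By \eqref{eq:moments}, the reachable sets are compact, convex and Hausdorff
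continuous in time. So the minimum time $T>0$ exists. Moreover, $\alpha$ is not
interior to the reachable set at time $T$, for then it would be reachable earlier.
If $T>N-1$, the components of $E_Ab$ are independent on $(0,T)$ by $(H_2)$, and
Lemma~\ref{lem:moment} and Theorem~\ref{thm:sign} apply. If $T\le N-1$, then on
$(0,T)$ the space $Y$ lies in the span of $(t-j)_+^j$, $0\le j\le N-2$. This span
is the space $Y$ of a controllable nilpotent system of dimension $N-1$.
Hence $S_T(Y)\le N-2$ by Theorem~\ref{thm:sign}, and the first assertion of
Lemma~\ref{lem:nu} applies.
\end{proof}

Finally, let $0<c_n\to\infty$. Following \cite{BT}, replace \eqref{P2} by a penalty:
\begin{equation}
\tag{$\mathcal P_n$}
\min\ J(x,u)+\frac{c_n}2\int_0^T|\phi(t)|^2dt,\qquad
\phi(t)=\dot x(t)-Ax(t-\tau_1)-bu(t),
\end{equation}
over $x\in H^1([-\tau_1,T],\R^N)$ and measurable $u$ satisfying \eqref{P3}.

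\begin{theorem}[Penalty method with finitely many switchings]
\label{thm:penalty}
Assume $(H_1)$ and $(H_2)$. Let \eqref{P1}--\eqref{P3} be feasible, and let $\nu$
be the switching number of a class containing its cost. Then each
$(\mathcal P_n)$ has a solution $(x_n,u_n)$ in which $u_n$ is bang-bang with at
most $\nu(T)$ switchings. Every sequence of such solutions has a subsequence that
converges strongly in $H^1\times L^2$ to a solution of \eqref{P1}--\eqref{P3}.
The limit control is again bang-bang with at most $\nu(T)$ switchings.
\end{theorem}

\begin{proof}
Take $(u,\phi)\in L^2\times L^2$ as unknowns. Then
$$
x(t)=x^0(t)+\int_0^tE_A(t-\xi)\bigl(bu(\xi)+\phi(\xi)\bigr)\,d\xi,
$$
so $x\in H^1$, $x(T)$ and $J$ are continuous affine functions of $(u,\phi)$.
The problem $(\mathcal P_n)$ is feasible, convex and coercive in $\phi$, and hence
has a solution $(u_n,\phi_n)$. Freeze $\phi_n$. The remaining problem for $u$ is,
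up to a constant in the cost, problem \eqref{P1}--\eqref{P3} with the target
$\alpha-\int_0^TE_A(T-\xi)\phi_n(\xi)\,d\xi$. So $u_n$ can be replaced by a
bang-bang control with at most $\nu(T)$ switchings.

Let $J_*$ be the value of \eqref{P1}--\eqref{P3}. Comparison with a solution of
that problem gives
$$
-C(1+\|\phi_n\|_{L^2})+\frac{c_n}2\|\phi_n\|_{L^2}^2
\le J(x_n,u_n)+\frac{c_n}2\|\phi_n\|_{L^2}^2\le J_*.
$$
Thus $\phi_n\to0$ in $L^2$. By compactness, a subsequence of $u_n$ converges in
$L^2$ to a bang-bang control $u$ with at most $\nu(T)$ switchings. Along it, $x_n$
converges in $H^1$ to the corresponding solution $x$ of \eqref{P2}. The pair
$(x,u)$ satisfies \eqref{P3} and $J(x,u)\le J_*$, so it is optimal.
\end{proof}


\section{Conclusion}
\label{sec:conc}

The theorem on $n$ intervals extends to controllable single-input systems with a
pure delay, although their state space is infinite-dimensional. For linear costs
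with constant coefficients and $\tau_2<\tau_1$, the admissible spectrum of
$\tau_1A$ shrinks from $[-1/e,\infty)$ to $[-1/e,0]$, and then to $\{0\}$, as the
state and its delayed derivative enter the cost. In the first two cases, under
these spectral conditions, one may restrict the original problem and all the
penalized problems to bang-bang controls with at most $N$ and $2N$ switchings,
respectively. Neither bound depends on the horizon or on the penalty parameter.

We have not determined the exact value of $\nu$ for singular $A$. When both state
terms are present, we have characterized boundedness and proved at least linear
growth otherwise, but have not computed the rate.


\end{document}
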